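# A one-ninth bound on the false signs of iterated adaptive weights with Laplacian shrinkage

Claude

*Autonomous unpublished manuscript*

We ask what the adaptive sparse Laplacian shrinkage (AdaSLS) algorithm guarantees when nothing is assumed about the design. Let the penalty level dominate $\sigma^2\log p/n$. For every design, mean vector and graph, with high probability, every stable fixed point gives a false sign to at most a fraction $1/9+o(1)$ of the variables it selects. Signs are judged against the population coefficients of the selected model, which are the true coefficients when no relevant variable is missed and the Laplacian is unbiased. The algorithm reaches a stable fixed point from almost every start, and the constant $1/9$ is sharp even from the lasso start. We also compute the exact worst-case ratio of false to true positives for a general weight rule. Up to scale, the weight $1/|t|$ is its unique minimizer. For the lasso, MCP, SCAD, any fixed number of reweightings, and best subset selection, the false sign proportion can approach one.

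Keywords and phrases: Adaptive weight, Arbitrary design, False sign proportion, Laplacian matrix, Second-order condition.

## 1. INTRODUCTION

In high-dimensional regression, a selected model is usually read through the signs of its coefficients. The predictors are often strongly correlated, and the conditions under which these signs are known to be reliable can rarely be checked.

Penalized least squares is the standard selection tool. Tibshirani [22] introduced the lasso, and Zhao and Yu [27] showed that its sign consistency essentially requires the irrepresentable condition. Fan and Li [11] and Zhang [24] introduced the concave penalties SCAD and MCP. Zou [28] introduced adaptive weights, and Bühlmann and Meier [5] and Candès, Wakin and Boyd [6] iterated them. For correlated predictors, Li and Li [19] added a Laplacian penalty to the lasso, and Huang et al. [16] added it to MCP. Chen and Yang [8] combined the two lines of work in AdaSLS, which resets the weights to $1/|\hat\beta_j|$ after every sweep of coordinate descent. Their theory assumes a restricted eigenvalue condition and an irrepresentable condition, and it does not distinguish iterated weights from constant ones.

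The best guarantees for related methods also restrict the design. Van de Geer, Bühlmann and Zhou [23] bounded the false positives of the adaptive and thresholded lasso, with constants or tuning parameters that depend on restricted and sparse eigenvalues. Zhang [26], Fan, Xue and Zou [12], Loh and Wainwright [20] and Feng and Zhang [14] removed the irrepresentable condition but kept an eigenvalue condition. Fan and Lv [13] bounded false signs under conditions of the same type. Recently, Ghosh, Gupta and Ghosh [15] proved selection consistency for the log-sum penalty under a weighted irrepresentable condition. Cubadda, Margaritella and Prifti [9] counted the false positives of the broken adaptive ridge under lower and upper eigenvalue bounds. A bound on model size with no design condition is known for the global $l_0$ solution [25], which is intractable in general.

In this paper, we ask whether iterating the weights guarantees anything on an arbitrary design. It does: asymptotically, at least eight ninths of the reported signs are correct for the selected model. The reason is that the weight $1/|t|$ makes the optimality conditions free of scale. In the second-order condition, each false sign costs at least $2$ and each correct sign contributes at most $1/4$, whatever the correlations and the magnitudes. We then show that the constant is sharp and that every other weight rule does worse. To our knowledge, no universal bound of this kind was known for local solutions of a penalized regression.

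Section 2 describes the algorithm and the error criterion, and compares our approach with earlier ones. Section 3 gives the guarantees and the optimality of the weight. Section 4 presents worst-case designs, and Section 5 is a summary. All proofs are in the Appendix.

## 2. THE ESTIMATOR AND ITS STABLE FIXED POINTS

### 2.1 Model and method

Let
$$y=\mu+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
where $\mu\in\mathbb R^n$ is arbitrary. The design $X$ is a fixed $n\times p$ matrix with $p\ge2$ and $\|X_j\|_2^2=n$. By a *linear model* we mean the case $\mu=X\beta$, and then $S$ is the support of $\beta$ and $q=|S|$.

A symmetric signed adjacency matrix $(a_{jk})$ defines the Laplacian $L$ through $b^{\mathrm T}Lb=\sum_{j<k}|a_{jk}|(b_j-\mathrm{sign}(a_{jk})b_k)^2$. For $\lambda_1>0$ and $\lambda_2\ge0$, put
$$C=X^{\mathrm T}X/n,\quad H=C+\lambda_2L,\quad z=X^{\mathrm T}y/n,$$
$$Q(b)=\frac1{2n}\|y-Xb\|_2^2+\frac{\lambda_2}2b^{\mathrm T}Lb.$$
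Write $\mathrm{soft}(u,t)=\mathrm{sign}(u)(|u|-t)_+$. The algorithm is as follows.

Step 1: Choose a start $\beta^{[0]}$, for example the lasso solution with penalty level $\lambda_0$.

Step 2: In round $m$, set $b=\beta^{[m-1]}$ and $w_j=1/|b_j|$, with $1/0=\infty$.

Step 3: For $j=1,\dots,p$ in turn, update
$$b_j\leftarrow \mathrm{soft}\Big(z_j-\sum_{k\ne j}H_{jk}b_k,\ \lambda_1w_j\Big)\Big/H_{jj}.$$
Call the result $\beta^{[m]}$ and return to Step 2.

This is the coordinate descent described in the text of [8]. The formulas displayed there update all coordinates at once, which gives the same fixed points. Also, [8] gives a zero coefficient the weight $n$. This choice does not affect Theorem 1, and we return to it after Theorem 2.

### 2.2 Stability and false signs

Let $b$ have support $A$, let $D=\mathrm{diag}(b_j:j\in A)$, and let $H_A$ denote the principal submatrix of $H$. Then $b$ is a fixed point exactly when
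$$z_A-H_Ab_A=\lambda_1D^{-1}\mathbf 1.\tag{1}$$
We call a fixed point *stable* if
$$H_A\succeq\lambda_1D^{-2}.\tag{2}$$
The zero vector counts as stable. Conditions (1) and (2) are the first- and second-order necessary conditions for a local minimum of
$$F_A(b)=Q(b)+\lambda_1\sum_{j\in A}\log|b_j|$$
among vectors with support $A$. The broken adaptive ridge [10] has the same fixed point equation with $L=0$, so Theorem 1 also covers its stable solutions.

By (2), $H_A$ is invertible. The population coefficients of the model $A$ are
$$\beta^A=H_A^{-1}X_A^{\mathrm T}\mu/n.$$
For $\lambda_2=0$, this is the usual target of post-selection inference [4, 18]. For $A=S$, it is the target used in [16]. In a linear model, $\beta^A=\beta_A$ whenever $A\supseteq S$ and the Laplacian is unbiased, meaning $\lambda_2L\beta=0$.

The *false sign proportion* of $b\neq0$ relative to a target $v$ is
$$\mathrm{FSP}(b,v)=\frac{|\{j\in A:b_jv_j\le0\}|}{|A|}.$$
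A selected variable with $v_j=0$ counts as an error, so the FSP is at least the false discovery proportion.

### 2.3 Comparison

Two earlier arguments are close to ours. Cubadda et al. [9] use the identity (1) to charge each false positive a fixed amount, and they control the remaining terms by eigenvalue conditions. Chen, Xu and Ye [7] use the diagonal of the second-order condition to bound the nonzero entries of bridge estimates from below. We use the full matrix inequality (2), which takes the place of the eigenvalue conditions. This has three consequences.

- Neither the bound nor the tuning involves an eigenvalue of the design, the sparsity or the signal strength.
- The bound holds for all graphs and tuning parameters simultaneously. It therefore allows cross-validation, and graphs built from the response, such as the partial residual graph of [8].
- The bound concerns the entire selected set. The methods of [3, 4, 18] test variables after selection, and may confirm none of them.

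In exchange, we bound a proportion of errors and do not claim exact recovery, which is impossible on arbitrary designs.

## 3. THEORETICAL RESULTS

Let $P_A$ be the projection onto the column space of $X_A$. Define
$$\mathcal E=\Big\{\|P_A\epsilon\|_2\le\sigma\big(1+2\sqrt{\log p}\big)\sqrt{|A|}\ \text{ for all }A\Big\},\qquad \delta=\frac{\sigma(1+2\sqrt{\log p})}{\sqrt{n\lambda_1}}.$$
Thus $\delta$ is small once $\lambda_1$ is a large multiple of $\sigma^2\log p/n$. This is the natural scale, since for $H=I$ a nonzero solution of (1) requires $|z_j|\ge2\sqrt{\lambda_1}$. The choice $\lambda_1=4\sigma\sqrt{\log p/n}$ of [8] gives $\delta\to0$ whenever $\log p=o(n)$.

**Theorem 1.** *We have $P(\mathcal E)\ge1-2/p$. On $\mathcal E$, the following hold for all $\lambda_1,\lambda_2,L$ and every $b\ne0$, with support $A$ and $s=|A|$.*

*(a) If $b$ is a stable fixed point, then*
$$\Big\{\frac1s\sum_{j\in A}\Big(\frac{\beta^A_j}{b_j}-\frac32\Big)^2\Big\}^{1/2}\le\frac12+\delta,\qquad \mathrm{FSP}(b,\beta^A)\le\frac{(1+2\delta)^2}9.\tag{3}$$

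*(b) If $b$ is a stable fixed point, let $\tilde\beta=H_A^{-1}z_A$ and $0<\tau<1$. At most $s/(3-2\tau)^2$ indices satisfy $\tilde\beta_j/b_j\le\tau$, and at most $(\delta/\tau)^2s$ of the other indices have a false sign.*

*(c) If only $H_A\succeq\gamma\lambda_1D^{-2}$ for some $\gamma>0$, and $\|D(z_A-H_Ab_A)/\lambda_1-\mathbf 1\|_2\le\zeta\sqrt s$, then*
$$\mathrm{FSP}(b,\beta^A)\le\Big(\frac{1+2\zeta+2\delta\sqrt\gamma}{1+2\gamma}\Big)^2.$$

The first inequality in (3) bounds the relative estimation error on every design. Part (b), with $\tau=\sqrt\delta$, shows that the doubtful ninth can be identified from the data. Part (c) gives a bound that can be computed at any iterate, so it can serve as a stopping rule.

We next pass to the true coefficients.

**Corollary 1.** *In a linear model, on $\mathcal E$, every nonzero stable fixed point satisfies (3) with $\beta^A$ replaced by $\beta_A$ and $\delta$ by $\delta+\eta$, where*
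$$\eta^2=\frac{\|X_{A^c}\beta_{A^c}\|_2^2/n+\lambda_2\beta_A^{\mathrm T}L_A\beta_A}{\lambda_1s}.$$
*In particular, if $A\supseteq S$, $\lambda_2L\beta=0$ and $\delta<1$, then*
$$|A\setminus S|\le\frac{(1+2\delta)^2}{9-(1+2\delta)^2}\,q.$$
*If moreover $q\le7$ and $\delta\le0.03$, then $\mathrm{sign}(b)=\mathrm{sign}(\beta)$.*

Thus $q$ retained variables can carry only about $q/8$ false positives. Some allowance for missed variables is unavoidable, because no method can tell which of two identical columns is the relevant one.

The next result shows that the algorithm produces stability by itself, and that it does not achieve (3) by giving up the fit.

**Theorem 2.** *Fix $X,y,L,\lambda_1,\lambda_2$ and a set $S_0$ of size $s_0\ge1$. For a start $\beta^{[0]}$ with support $S_0$, put*
$$B=\sum_jH_{jj}^{1/2}|\beta_j^{[0]}|,\quad U=\sqrt{2Q(\beta^{[0]})}+3B,\quad \ell=1+\log(1+UB/\lambda_1).$$

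*(a) The iterates converge to a fixed point $\hat\beta$, and $Q\le Q(\beta^{[0]})+\lambda_1s_0\ell$ throughout. On $\mathcal E$,*
$$\frac{\|X\hat\beta-\mu\|_2}{\sqrt n}\le\frac{\|X\beta^{[0]}-\mu\|_2}{\sqrt n}+2\delta\sqrt{\lambda_1s_0}+\sqrt{2\lambda_1s_0\ell+\lambda_2\beta^{[0]\mathrm T}L\beta^{[0]}}.$$

*(b) For Lebesgue almost every start with support $S_0$, the limit $\hat\beta$ is stable.*

Hence an arbitrarily small continuous random perturbation of the nonzero lasso coefficients makes the limit stable almost surely. For $\lambda_1\asymp\sigma^2\log p/n$, the reweighting costs order $\sigma^2s_0\ell\log p/n$ in squared prediction error. The weight $n$ for zero coefficients gives the same iterates whenever $2\max_jH_{jj}\{Q(\beta^{[0]})+\lambda_1s_0\ell\}\le n^2\lambda_1^2$. The proof of (b) adapts the stable manifold method of Lee et al. [17], which Bai et al. [2] applied to damped reweighting.

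We now ask whether another weight could do better. A *weight rule* is a continuous nonincreasing function $w:(0,\infty)\to[0,\infty)$, not identically zero, that is continuously differentiable outside a finite set. It replaces the threshold $\lambda_1/|b_j|$ by $w(|b_j|)$. Its stable fixed points are defined by
$$z_A-H_Ab_A=\big(\mathrm{sign}(b_j)w(|b_j|)\big)_{j\in A},\qquad H_A\succeq\mathrm{diag}\big(|w'(|b_j|)|\big)_{j\in A}.\tag{4}$$
Here and below, arguments of $w'$ avoid the finite exceptional set.

Let $\Phi(w)$ be the supremum of $|A\setminus S|/q$ over all noiseless linear models with $q\ge1$, all $\lambda_2$ and $L$ with $L\beta=0$, and all solutions of (4) with $A\supseteq S$.

**Theorem 3.** *For every weight rule,*
$$\Phi(w)=\frac{\sup_{t:\,w(t)>0}\ w(t)^2/(4|w'(t)|)}{\inf_{t>0}\ \{tw(t)+t^2|w'(t)|\}}\ \ge\ \frac18\cdot\frac{\sup_{t>0}tw(t)}{\inf_{t>0}tw(t)},$$
*where a positive quantity divided by zero is infinite. Consequently $\Phi(w)\ge1/8$, with equality if and only if $w(t)=\lambda_1/t$ for some $\lambda_1>0$.*

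In particular, $\Phi=\infty$ for the lasso, SCAD and MCP, and hence for the criterion of [16]. The same holds for $t^{-\nu}$ with $\nu\ne1$, and for the smoothed weight $1/(t+\varepsilon)$ of [6]. In the last case the excess false coefficients are small compared with $\varepsilon$, whereas for MCP and SCAD they can be arbitrarily large.

The extremal examples have two groups of predictors, each joined into a clique. They satisfy the matrix inequality in (4) strictly, so they persist under small noise by the implicit function theorem.

## 4. WORST-CASE DESIGNS

We begin with a small example in which nine relevant variables sustain a false one.

**Example 1.** Let $p=10$, $L=0$ and $\sigma=0$. Put $g=(3,\dots,3,13)^{\mathrm T}$, $K=(20I+6gg^{\mathrm T})/19$ and $d=(1/2,\dots,1/2,-1)^{\mathrm T}$. Then $K\succ I$ and $Kd=\mathbf 1$. Let $C$ be the correlation matrix of $K$, and set $b_j=\sqrt{\lambda_1K_{jj}}$ and $\beta_j=(1+d_j)b_j$. Since $DCD=\lambda_1K$, the vector $b$ satisfies (1) and (2). It selects the tenth variable although $\beta_{10}=0$.

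The next result shows that the algorithm itself approaches the constant $1/9$, and that no fixed number of rounds is enough for the guarantee.

**Theorem 4.** *Let $\sigma$ be fixed, $L=0$, $n\lambda_1\to\infty$ and $0<\lambda_0\le\sqrt{\lambda_1}/2$. Start from the lasso at level $\lambda_0$, and let $\xi>0$. For each statement below there is a sequence of linear models, with fixed $p$ and all pairwise correlations smaller than $\xi$ in absolute value, for which it holds.*

*(a) With probability tending to one, the limit is stable, its support contains $S$, and its false discovery proportion exceeds $1/9-\xi$.*

*(b) For every fixed $m$, with probability tending to one, the support of $\beta^{[m]}$ contains $S$ and its false discovery proportion exceeds $1-\xi$. This remains true if each round solves its weighted lasso problem exactly.*

The assumptions allow $\lambda_0=\lambda_1=4\sigma\sqrt{\log p/n}$ for large $n$. A Pearson graph with threshold at least $\xi$ is empty on these designs, in agreement with $L=0$. Part (b) includes the ordinary adaptive lasso.

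Finally, exhaustive search does not have the property in Theorem 1.

**Theorem 5.** *Let $\sigma=1$, $n=p+1\to\infty$, $\Lambda\to\infty$ and $\Lambda=o(\sqrt p)$. There are linear models in which any minimizer $b$ of $\|y-Xb\|_2^2+\Lambda\|b\|_0$, with support $A$, satisfies $\mathrm{FSP}(b,\beta^A)\to1$ and $\mathrm{FSP}(b,\beta)\to1$ in probability.*

This covers every penalty proportional to $\log p$, and also much larger penalties, at which $\lambda_1=\Lambda/n$ gives $\delta\to0$ in Theorem 1.

## 5. SUMMARY

Iterating the weight $1/|t|$ to a stable fixed point limits the false sign proportion to $1/9+o(1)$ on every design and graph. The constant is sharp. Every other weight rule has a larger worst case, and no fixed number of rounds gives any bound below one.

The results have three limits. They do not control false negatives. They do not bound the number of rounds needed for convergence. Theorem 2 also assumes a fixed graph, so when the graph is rebuilt in every round, the output should be checked through Theorem 1(c).

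## APPENDIX

*Proof of Theorem 1.* If $|A|=s$, Gaussian concentration gives $P\{\|P_A\epsilon\|_2>\sigma(\sqrt s+t)\}\le e^{-t^2/2}$. Taking $t=2\sqrt{s\log p}$,
$$P(\mathcal E^c)\le\sum_{s\ge1}\binom psp^{-2s}\le e^{1/p}-1\le2/p.$$

Work on $\mathcal E$ under the assumptions of (c). Put
$$M=\lambda_1(DH_AD)^{-1},\quad r=D(z_A-H_Ab_A)/\lambda_1-\mathbf 1,\quad\tilde\beta=H_A^{-1}z_A.$$
Then $D^{-1}\tilde\beta=\mathbf 1+M(\mathbf 1+r)$. The eigenvalues of $M$ lie in $(0,1/\gamma]$, so $M-I/(2\gamma)$ has operator norm at most $1/(2\gamma)$. Hence
$$\Big\|D^{-1}\tilde\beta-\Big(1+\frac1{2\gamma}\Big)\mathbf 1\Big\|_2\le\frac{1+2\zeta}{2\gamma}\sqrt s.\tag{5}$$

Let $v=\tilde\beta-\beta^A=H_A^{-1}X_A^{\mathrm T}\epsilon/n$. Since $C_A\preceq H_A$,
$$v^{\mathrm T}H_Av=(X_Av)^{\mathrm T}P_A\epsilon/n\le(v^{\mathrm T}H_Av)^{1/2}\,\delta\sqrt{\lambda_1s}.$$
Together with $H_A\succeq\gamma\lambda_1D^{-2}$, this gives
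$$\|D^{-1}(\tilde\beta-\beta^A)\|_2\le\delta\sqrt{s/\gamma}.\tag{6}$$

By (5) and (6), the distance from $D^{-1}\beta^A$ to $(1+1/(2\gamma))\mathbf 1$ is at most $(1+2\zeta+2\delta\sqrt\gamma)\sqrt s/(2\gamma)$. Each false sign contributes at least $(1+1/(2\gamma))^2$ to the squared distance. This proves (c), and the case $\gamma=1$, $\zeta=0$ proves (a).

For (b), take again $\gamma=1$ and $\zeta=0$. An index with $\tilde\beta_j/b_j\le\tau$ contributes at least $(3/2-\tau)^2$ to the squared norm in (5). Any other index with a false sign contributes at least $\tau^2$ to the squared norm in (6). □

*Proof of Corollary 1.* For $v=\beta^A-\beta_A$ we have
$$H_Av=X_A^{\mathrm T}X_{A^c}\beta_{A^c}/n-\lambda_2L_A\beta_A.$$
Multiplying by $v^{\mathrm T}$ and using the Cauchy–Schwarz inequality gives $v^{\mathrm T}H_Av\le(v^{\mathrm T}H_Av)^{1/2}\eta\sqrt{\lambda_1s}$. By (2), $\|D^{-1}v\|_2\le\eta\sqrt s$, and the first claim follows from the triangle inequality.

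If $A\supseteq S$ and $\lambda_2L\beta=0$, then $\eta=0$ and $s=q+|A\setminus S|$. Rearranging the FSP bound gives the second claim. For $q\le7$ and $\delta\le0.03$, it gives $|A\setminus S|<1$. The number of false signs is then at most $7(1.06)^2/9<1$. □

*Proof of Theorem 2.* (a) Put $g_j=UH_{jj}^{1/2}$ and
$$\rho_j(t)=\int_0^t\min(g_j,\lambda_1/x)\,dx,\qquad\Psi(b)=Q(b)+\sum_j\rho_j(|b_j|).$$
First run the algorithm with the capped thresholds $\rho_j'(|b_j|)$. When coordinate $j$ is updated, it still has the value from which its weight was computed. By concavity of $\rho_j$, the update $b\mapsto b^+$ minimizes an $H_{jj}$-strongly convex majorant of $\Psi$ along that coordinate, and the majorant is tight at $b$. Since $H_{jj}\ge1$,
$$\Psi(b^+)\le\Psi(b)-\tfrac12(b_j^+-b_j)^2.\tag{7}$$

As $\rho_j(t)\le g_jt$, every vector visited satisfies $2Q\le2Q(\beta^{[0]})+2UB<U^2$. Because $Q$ is a nonnegative quadratic,
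$$|\partial_jQ|^2\le2H_{jj}Q<g_j^2.\tag{8}$$
If an update returns a nonzero value, then $\rho_j'(|b_j|)=|\partial_jQ(b^+)|<g_j$. So the cap is inactive and $|b_j|>\lambda_1/g_j$. If it returns zero, then so does the uncapped update, whose threshold is at least as large. The capped and uncapped iterates therefore coincide.

The bound on $Q$ follows from (7) and $\rho_j(|\beta_j^{[0]}|)\le\lambda_1\ell$. With the first inequality in (8), it also proves the remark on the weight $n$, since the argument of the soft threshold is $-\partial_jQ(b)$ when $b_j=0$.

Since $\Psi$ is nonnegative and coercive, the iterates are bounded and their increments tend to zero. Their supports decrease to a set $A$. If $A$ is empty, convergence is immediate. Otherwise $|\beta_j^{[m]}|>\lambda_1/g_j$ for all $m$ and $j\in A$, so the signs are eventually constant. From then on, $\Psi$ differs from $F_A$ by a constant. The update of $j$ in round $m$ then gives $\partial_jQ(b^+)+\lambda_1/\beta_j^{[m-1]}=0$. Thus, for a constant $c$ and all large $m$,
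$$F_A(\beta^{[m]})\le F_A(\beta^{[m-1]})-\tfrac12\|\beta^{[m]}-\beta^{[m-1]}\|_2^2,$$
$$\|\nabla F_A(\beta^{[m]})\|_2\le c\|\beta^{[m]}-\beta^{[m-1]}\|_2.$$
A bounded sequence with these two properties converges to a critical point if the function is real analytic near a cluster point. This is [1, Theorem 2.9] combined with the Łojasiewicz inequality. It applies here, so the limit exists and satisfies (1).

For $b$ supported in $S_0$, the quantities $\|y-Xb\|_2^2$ and $\|\mu+P_{S_0}\epsilon-Xb\|_2^2$ differ by a constant. Therefore
$$\frac{\|\mu+P_{S_0}\epsilon-X\hat\beta\|_2^2}n\le\frac{\|\mu+P_{S_0}\epsilon-X\beta^{[0]}\|_2^2}n+2\lambda_1s_0\ell+\lambda_2\beta^{[0]\mathrm T}L\beta^{[0]}.$$
Take square roots and use $\|P_{S_0}\epsilon\|_2\le\delta\sqrt{n\lambda_1s_0}$ to finish (a).

(b) Let $\Omega_A$ be the set of vectors with support exactly $A$. Consider a fixed point in $\Omega_A$ at which $K=H_A-\lambda_1D^{-2}$ has a negative eigenvalue. Let $G$ be the lower triangular part of $H_A$, including the diagonal. Near the fixed point, one round is the smooth map defined by
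$$Gb_A^++(H_A-G)b_A+\lambda_1(1/b_j)_{j\in A}=z_A.$$
Its Jacobian is $J=I-G^{-1}K$. This is invertible, because $G-K$ is upper triangular with diagonal $\lambda_1D^{-2}$.

For any $v$, with $\Delta=G^{-1}Kv$,
$$(Jv)^{\mathrm T}K(Jv)=v^{\mathrm T}Kv-\Delta^{\mathrm T}\{\mathrm{diag}(H_A)+\lambda_1D^{-2}\}\Delta.$$
The subtracted term is at least a positive constant times $\|Kv\|_2^2$, and hence at least $c'|v^{\mathrm T}Kv|$ for some $c'>0$. If $v^{\mathrm T}Kv<0$, it follows that $(J^mv)^{\mathrm T}K(J^mv)\le(1+c')^mv^{\mathrm T}Kv$. So $J$ has an eigenvalue of modulus greater than one.

For such a fixed point of a local diffeomorphism, the center-stable manifold theorem [21, Theorem III.7] gives an open neighborhood with the following property. The points whose forward orbits stay in it lie in a $C^1$ disc of dimension less than $|A|$. Countably many of these neighborhoods cover all unstable fixed points. Let $Z$ be the union of the corresponding discs. By the proof of (a), an orbit eventually has the support of its limit. So every orbit that converges to an unstable fixed point meets $Z$.

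Call a subset of $\mathbb R^p\setminus\{0\}$ negligible if it meets each $\Omega_A$, $A\ne\emptyset$, in a set of $|A|$-dimensional measure zero. Then $Z$ is negligible. Consider the update of coordinate $j$ on $\Omega_A$.

- If $j\notin A$, it is the identity.
- If $j\in A$, then on the open set where the new value is nonzero it is smooth, with Jacobian determinant $\pm\lambda_1/(H_{jj}b_j^2)\ne0$.
- On the rest of $\Omega_A$, it is the coordinate projection into $\Omega_{A\setminus\{j\}}$.

By the inverse function theorem and Fubini's theorem, preimages of negligible sets are negligible. A round is a composition of these updates, so the set of starts whose orbits meet $Z$ is negligible. □

The lower bounds in Theorems 3 and 4 use the following construction.

**Lemma 1.** *For $i=1,2$, let $q_i$ be positive integers, $u_i,d_i\in\mathbb R$ and $k_i\ge0$, with $\sum_iq_i(u_id_i-k_id_i^2)>0$. Form two blocks of $Nq_1$ and $Nq_2$ coordinates, and regard $u,d,k$ as vectors that are constant on blocks. Let $\Pi$ be the orthogonal projection onto such vectors, and let $\Pi_i$ be the centering projection of block $i$, so that $I=\Pi+\Pi_1+\Pi_2$.*

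*There is $\kappa\in(0,1]$ such that, for all large $N$ and all $\theta\in(0,1]$, some positive definite matrix*
$$C=\theta\Gamma+c_1\Pi_1+c_2\Pi_2$$
*has unit diagonal and satisfies*
$$\Gamma=\Pi\Gamma\Pi,\qquad \Gamma d=u,\qquad\Gamma\succeq\Pi\{\mathrm{diag}(k)+\kappa I\}\Pi.$$
*Uniformly in $\theta$, the off-diagonal entries of $C$ and the numbers $c_i-1$ are $O(1/N)$.*

*Proof.* Choose $\kappa$ so that the hypothesis still holds with $k_i+\kappa$ in place of $k_i$. Put $W=\mathrm{diag}(k)+\kappa I$ and $v=u-Wd$. Then $v^{\mathrm T}d$ is $N$ times a positive constant. The matrix
$$\Gamma=\Pi W\Pi+vv^{\mathrm T}/(v^{\mathrm T}d)$$
has the three stated properties, and its entries are $O(1/N)$. For $j$ in block $i$, take $c_i=(1-\theta\Gamma_{jj})/(1-1/(Nq_i))$. □

Any such $C$ is the Gram matrix of a normalized design for every $n\ge p$.

*Proof of Theorem 3.* Write $\alpha_+$ and $\alpha_-$ for the numerator and denominator in the formula for $\Phi$. Note that
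$$\alpha_+=\sup_{t>0,\,d\in\mathbb R}\{w(t)d-|w'(t)|d^2\}>0.$$

For the upper bound, let $b$ satisfy (4) with $A\supseteq S$. Put $t_j=|b_j|$ and $d_j=\mathrm{sign}(b_j)(\beta_j-b_j)$. Since $z_A=H_A\beta_A$,
$$\sum_{j\in A}w(t_j)d_j=(\beta_A-b_A)^{\mathrm T}H_A(\beta_A-b_A)\ge\sum_{j\in A}|w'(t_j)|d_j^2.$$
The term $w(t_j)d_j-|w'(t_j)|d_j^2$ is at most $\alpha_+$ for $j\in S$. For $j\notin S$ we have $d_j=-t_j$, so the term is at most $-\alpha_-$. Hence $|A\setminus S|\,\alpha_-\le q\alpha_+$.

For the lower bound, take positive integers with $q_2\alpha_-<q_1\alpha_+$. Choose $t_1,t_2,d_1>0$ such that
$$q_1\{w(t_1)d_1-|w'(t_1)|d_1^2\}>q_2\{t_2w(t_2)+t_2^2|w'(t_2)|\}.$$
Apply Lemma 1 with $u_i=w(t_i)$, $k_i=|w'(t_i)|$, $d_2=-t_2$ and $\theta=1$. Let $b$ equal $t_i$ on block $i$, and let $\beta=b+d$, so that $S$ is the first block.

Join each block into a clique. Then $L=Nq_1\Pi_1+Nq_2\Pi_2$, so $L\beta=Ld=0$ and $z-Hb=Hd=u$. For any fixed $\lambda_2>0$ and large $N$,
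$$H=\Gamma+\sum_i(c_i+\lambda_2Nq_i)\Pi_i\succ\mathrm{diag}(k).$$
Thus $b$ satisfies (4) with $|A\setminus S|/q=q_2/q_1$. This proves $\Phi(w)=\alpha_+/\alpha_-$.

For the inequality, we may assume $\alpha_+<\infty$ and $\alpha_->0$. Then $w>0$ everywhere, since otherwise $w$ vanishes on a half-line and $\alpha_-=0$. Outside the exceptional set,
$$(1/w)'\ge\frac1{4\alpha_+},\qquad-\Big(\frac{w(t)}t\Big)'\ge\frac{\alpha_-}{t^3}.$$
Integrating the first inequality over $(0,t)$ and the second over $(t,\infty)$ gives
$$\alpha_-/2\le tw(t)\le4\alpha_+\qquad\text{for all }t>0.$$
This proves the inequality, and shows that $\Phi(w)=1/8$ forces $tw(t)$ to be constant. Conversely, $w(t)=\lambda_1/t$ has $\alpha_+=\lambda_1/4$ and $\alpha_-=2\lambda_1$. □

*Proof of Theorem 4.* Put $t=\lambda_1/\lambda_0$ and $\theta=\lambda_1/t^2\le1/4$. Fix a large integer $r$. Apply Lemma 1 with $u=(1,1)$ and

- for (a): $(q_1,q_2)=(8r+1,r)$, $d=(1/2,-1)$, $k=(1,1)$;
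- for (b): $(q_1,q_2)=(1,r)$, $d=(r+1,-1)$, $k=(0,0)$.

Fix $N$ so large that $c_i\ge1/2$ and all correlations are below $\xi$ in absolute value. Let $\beta=t(\mathbf 1+d)$, whose support is the first block. A vector with full support has false discovery proportion $r/(9r+1)$ in (a) and $r/(r+1)$ in (b).

The matrix $K=C/\theta$ satisfies $Kd=\mathbf 1$. Also $K\succeq(1+\kappa)I$ in (a), and $K\succeq\kappa I$ in (b). Write
$$b=t(\mathbf 1+x),\qquad \|x\|_K^2=x^{\mathrm T}Kx,\qquad e=C^{-1}X^{\mathrm T}\epsilon/(nt).$$
Then $\|e\|_K^2$ is distributed as $\sigma^2\chi_p^2/(n\lambda_1)$, so it tends to zero in probability. We have $z-Cb=tC(d+e-x)$, which equals $\lambda_0\mathbf 1$ at $x=e$. So the lasso solution is $x=e$ whenever $\|e\|_\infty<1$. Up to a constant,
$$Q(b)/\lambda_1=\tfrac12\|x-e\|_K^2-\textstyle\sum_jx_j.$$

(a) On the positive orthant, the log-penalized objective divided by $\lambda_1$ is, up to a constant,
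$$f(x)=\tfrac12\|x-e\|_K^2+\textstyle\sum_j\{\log(1+x_j)-x_j\}.$$
Choose $h\in(0,1)$ with $(1-h)^{-2}\le1+\kappa/2$. On the ball $\|x\|_2\le h$ we have $\nabla^2f\succeq\kappa I/2$. Both $e$ and $\nabla f(e)=(-e_j/(1+e_j))_j$ tend to zero. Hence, with probability tending to one, $e$ is inside the ball and $f>f(e)$ on its boundary.

Each coordinate update minimizes a convex majorant of $f$ that is tight at the old value. Along the segment from the old value to the new one, $f$ therefore never exceeds its old value. So the iterates cannot cross the boundary. By Theorem 2(a), they converge to a fixed point in the ball, which has full support and is stable.

(b) Let $x'$ and $x$ be consecutive iterates, and suppose that $\|x'-e\|_K\to0$ in probability. Then $v=(x_j'/(1+x_j'))_j\to0$. Both a sweep and an exact solution do not increase the weighted lasso objective. Using $|1+x_j|\ge1+x_j$, we obtain, with probability tending to one,
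$$\tfrac12\|x-e\|_K^2-v^{\mathrm T}(x-e)\le\tfrac12\|x'-e\|_K^2-v^{\mathrm T}(x'-e).$$
Since $K\succeq\kappa I$, it follows that $\|x-e\|_K\to0$. By induction from the lasso start, $\beta^{[m]}/t\to\mathbf 1$ in probability for each fixed $m$. □

*Proof of Theorem 5.* Rescaling columns changes neither the selected set nor any sign, so we ignore normalization. Choose integers $k=o(p)$ with $\Lambda=o(\sqrt k)$. Put $r=p-2k$, $M=k^{3/2}$, $R=p^4$ and $h_j=j-(r+1)/2$.

Write $b=(a,c)\in\mathbb R^{2k}\times\mathbb R^r$, and let $\bar c$ be the mean of the $c_j$. Define
$$Xb=\Big(\sqrt M\,\bar c,\ \ (a_i+\bar c)_{i\le2k},\ \ \big(R^2(c_j-\bar c)\big)_{j\le r}\Big),$$
$$\mu=\Big(\frac k{5\sqrt M},\ \ (\mu_i)_{i\le2k},\ \ (Rh_j)_{j\le r}\Big),$$
where $\mu_i=\sqrt\Lambda$ for $1\le i\le k$ and $\mu_i=-\sqrt\Lambda/2$ for $k<i\le2k$. The first observation has index $0$. The design has full column rank, and $\mu=X\beta$. The last $r$ entries of $\beta$ are $1/(5\sqrt k)+h_j/R>0$.

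Let $(a,c)$ be a minimizer. With probability tending to one, $\|\epsilon\|_2^2\le2p$. Comparison with $\beta$ then gives $\|y-Xb\|_2^2\le2p+\Lambda p\le p^2$, so $\|Xb-\mu\|_2\le2p$. Consequently
$$|c_j-\bar c-h_j/R|\le2p/R^2.$$
The $c_j$ are therefore distinct and lie within $p^{-3}$ of $\bar c$. In particular, at most one of them is zero.

Let $Z=\{i:a_i=0\}$ and
$$\hat t=\frac{\sqrt M\,y_0+\sum_{i\in Z}y_i}{M+|Z|}.$$
Add $\hat t-\bar c$ to every $c_j$ and subtract it from every nonzero $a_i$. This lowers the residual sum of squares by $(M+|Z|)(\hat t-\bar c)^2$, and raises $\|b\|_0$ by at most one. Hence
$$|\bar c-\hat t|\le\sqrt{\Lambda/M}=o(k^{-1/2}).$$
Also $|\hat t|\le(\sqrt M|y_0|+\sum_{i=1}^{2k}|y_i|)/M$, so $\bar c=O_P(\sqrt{\Lambda/k})$.

Optimality in $a_i$ gives $i\in Z$ if $|y_i-\bar c|<\sqrt\Lambda$, and $i\notin Z$ if $|y_i-\bar c|>\sqrt\Lambda$. Put
$$Z_0=\{1\le i\le k:\epsilon_i<0\}\cup\{k+1,\dots,2k\}.$$
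When $|\bar c|\le\sqrt\Lambda/4$, the sets $Z$ and $Z_0$ differ only at indices with $|\epsilon_i|\le|\bar c|$ or $|\epsilon_i|\ge\sqrt\Lambda/4$. The number of these indices is $O_P(\sqrt{k\Lambda}+ke^{-\Lambda/32})=o_P(k/\sqrt\Lambda)$. We apply Chebyshev's inequality to the sums over $Z_0$, and the Cauchy–Schwarz inequality to the noise on the symmetric difference. This gives
$$\sum_{i\in Z}\mu_i=o_P(k),\qquad\sum_{i\in Z}\epsilon_i=-\frac k{\sqrt{2\pi}}+o_P(k).$$
It follows that $\sqrt k\,\bar c\to1/5-1/\sqrt{2\pi}<0$ in probability. So with probability tending to one, every $c_j$ is selected and negative.

The corresponding entries of $\beta^A$ are then $t^*+h_j/R$, where $t^*$ is $\hat t$ with $y$ replaced by $\mu$. Since $\sqrt k\,t^*\to1/5$, they are all positive with probability tending to one. Both false sign proportions are then at least $r/p$, which tends to one. □
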